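# Adaptation to an Unknown Error Density Can Fail with Few Predictors and Succeed with Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression (Chen, Ma and Zhou, 2017) aims to estimate regression coefficients as accurately as if the error density were known. We study how far any estimator can meet this aim when the number $p$ of predictors diverges. The predictors are isotropic Gaussian scale mixtures, whose law may depend on $n$ and may produce rows of non-vanishing leverage. The error density is fixed, with mean zero, finite Fisher information and a finite $q$th moment, $q\ge2$.

Let $\gamma=(2q+4)/(3q+2)$. Suppose that $p\to\infty$, however slowly, and $p=o(n^\gamma)$. For every estimator we construct a density and designs on which, for infinitely many $n$, it gains almost nothing over least squares in maximum risk. Knowing the density would reduce that risk by any prescribed factor. For $q=2$ this covers every diverging $p=o(n)$.

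For $q>2$ the exponent is sharp. If $n^\gamma\log^7n\le p\le n/\log^2n$, a single, computationally impractical, estimator asymptotically attains the known-density minimax risk for all these densities and designs.

*MSC2020 subject classifications:* Primary 62J05; secondary 62C20, 62G20.

## 1 Introduction

When regression errors are far from normal, knowing their density can make estimation much more accurate than least squares. Adaptive methods try to obtain the same gain by learning the density from the data. Consider independent and identically distributed (i.i.d.) observations
$$
Y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}
$$
where $\beta\in\mathbb R^p$, and the errors have unknown density $f$ and are independent of the predictors.

For fixed $p$ and a fixed design law, finite Fisher information is essentially all that adaptation requires of $f$ (Stone, 1975; Bickel, 1982). Kernel likelihood methods, such as that of Yao and Zhao (2013), are practical versions of this principle. Chen, Ma and Zhou (2017) maximize a kernel estimate of the likelihood of the residuals and report large gains for multimodal errors. They state efficiency for fixed $p$. For diverging $p$ they state consistency, and an oracle property for a fixed number of nonzero coefficients. This leaves open whether the whole vector can be estimated as well as with known $f$ when $p$ diverges.

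One would expect a positive answer for slowly growing $p$, and difficulty only for large $p$. For the designs studied here, the order is reversed. Put
$$
\gamma=\frac{2q+4}{3q+2},
$$
where $q\ge2$ is the order of a finite error moment. No estimator is adaptive when $p\to\infty$ and $p=o(n^\gamma)$. When $q>2$, adaptation is possible for $n^\gamma\log^7n\le p\le n/\log^2n$.

The exponent compares two amounts of information. Not knowing $f$ can cost about $n^{\gamma/2}$ nats. With multimodal errors, the minimax risk can drop abruptly as information is added, over a window of about $\sqrt p$ nats. Adaptation fails when the cost exceeds the window.

Recent positive results concern other settings. Feng, Kao, Xu and Samworth (2024) learn the best convex loss in fixed dimension. For Gaussian designs with $p$ proportional to $n$, Bean, Bickel, El Karoui and Yu (2013) find the best convex loss for a known log-concave density, and Bellec and Koriyama (2025) tune a robust loss from the data. Compton and Schramm (2026) study finite-sample adaptive regression under shape assumptions on the errors.

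The closest negative results are those of Compton and Valiant (2025) and Ritov and Bickel (1990). The former give finite-sample limits on adaptive location estimation, using densities that depend on $n$. The latter show that information bounds can be unattainable at a fixed distribution in other semiparametric models, and we borrow their device of superposing perturbations at separated scales. We know of no earlier failure of adaptation in (1.1) at a fixed density of finite Fisher information with $p=o(n)$.

Several other ideas in the proofs come from earlier work. Abrupt transitions in the optimal risk are known from Barbier et al. (2019) and Reeves, Xu and Zadik (2019). Our oscillating density is modelled on those of Bruna, Regev, Song and Tang (2021). The upper bound uses sample amplification (Axelrod et al., 2020, 2024), and the principle that about $e^{\mathrm{KL}}$ draws from one law suffice to simulate another (Chatterjee and Diaconis, 2018).

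Section 2 presents the lower bound. Section 3 presents the estimator showing that its exponent is sharp. The proofs are in the Appendix.

## 2 A Lower Bound with Diverging Dimension

Fix $q\ge2$. We use the following conditions.

**Condition 1.** The density $f$ does not depend on $n$ and is absolutely continuous, with
$$
I(f)=\int \frac{f'^2}{f}<\infty,\qquad \int zf(z)\,dz=0,\qquad\int|z|^qf(z)\,dz<\infty .
$$

**Condition 2.** The predictor is $x=sG$, where $G\sim N(0,I_p)$ and $s>0$ is independent of $G$. The law of $s$ may depend on $n$, and
$$
Es^2=1,\qquad \frac1p\le s^2\le\frac{n}{8p}.
$$

**Remark 1.** Condition 2 gives $Exx^\top=I_p$. The choice $s=1$ is the design simulated by Chen, Ma and Zhou (2017). A two-valued $s$ gives a contaminated normal design. The leverage of a row is roughly $s^2p/n$.

Define the normalized maximum risk and the known-density minimax risk by
$$
r_n(\widehat\beta,f)=\sup_{\beta\in\mathbb R^p}\frac np\,E\|\widehat\beta-\beta\|^2,\qquad R_n(f)=\inf_{\widehat\beta}r_n(\widehat\beta,f).
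$$
Both depend on the design law. Pitman's estimator attains $R_n(f)$. It is unbiased, so the Cramér–Rao inequality gives $R_n(f)\ge1/I(f)$.

An estimator that does not use $f$ is *adaptive* if $r_n(\widehat\beta,f)/R_n(f)\to1$ for every density and every sequence of designs satisfying Conditions 1–2.

**Theorem 1.** *Let $0<\eta<1$, and suppose that $p\to\infty$ and $p=o(n^\gamma)$. Let $\widehat\beta$ be any sequence of estimators, which may use the design law but not $f$. There exist a density $f$ satisfying Condition 1 and, for infinitely many $n$, a design satisfying Condition 2, such that*
$$
R_n(f)\le\eta,\qquad r_n(\widehat\beta,f)\ge1-\eta,\qquad r_n(\widehat\beta_{\rm LS},f)\le1+\eta ,
$$
*where $\widehat\beta_{\rm LS}$ is the least squares estimator. The density is symmetric and positive, with bounded continuous first and second derivatives. The scale $s$ takes two values and satisfies $s^2\le\eta n/p$.*

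Theorem 1 shows that almost the whole advantage over least squares can be lost. It applies to distribution regression with any kernel, bandwidth or penalty, and to growth as slow as $p=\lceil\log\log n\rceil$.

The example starts from the multimodal density
$$
f_0(z)=\frac{\varphi(z)\{1+\tfrac12\cos\omega z\}}{1+\tfrac12e^{-\omega^2/2}},\tag{2.1}
$$
where $\varphi$ is the standard normal density and $\omega$ is a large constant. About $\alpha p$ rows of the design are large, and the others are small. We tune $\alpha$ to the point where the oscillation just begins to identify $\beta$. The data then reduce $\beta$ to a list of candidates but usually cannot select among them.

Next we add many narrow modes, of very small total mass, to the tails of the density. A statistician who knows their positions can use the observations falling in them to select the right candidate. Without that knowledge these observations are almost useless, because few modes are visited twice.

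**Remark 2.** The large rows have small but non-vanishing leverage, and $E\|x/\sqrt p\|^3\to\infty$. The example therefore lies outside the third-moment assumption in Condition 5 of Chen, Ma and Zhou (2017). It shows that no extension of their efficiency statement to diverging $p=o(n^\gamma)$ can hold under Conditions 1–2 alone, whatever the estimator. It makes no claim about the design $s=1$.

## 3 Adaptive Estimation in High Dimension

We now construct an estimator for larger $p$. Put
$$
J_n=\lceil n^{\gamma/2}\rceil,\quad L_n=n^{2/(3q+2)},\quad T=J_n\log^2n,\quad k=\lceil\log\log n\rceil,\quad\delta=\frac1{\sqrt p\,\log n},
$$
and $n'=n-\lceil\delta n\rceil$.

Divide $[-L_n,L_n]$ into $J_n$ equal cells, with uniform densities $d_1,\dots,d_{J_n}$. Let $d_0(z)=L_n/(2z^2)$ for $|z|>L_n$, and zero otherwise. Let $M$ be the average of the product densities $g^{\otimes n'}$ over all
$$
g=\frac{\sum_{j=0}^{J_n}m_jd_j}{\sum_{j=0}^{J_n}m_j},\qquad (m_0,\dots,m_{J_n})\in\{1,\dots,n+1\}^{J_n+1}.\tag{3.1}
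$$

The estimator is computed as follows.

- **Step 1.** From the first $n'$ rows $(X,Y)$, compute the least squares estimator $\widetilde\beta$. Let $\mathcal B=\{b:\|b-\widetilde\beta\|^2\le kp/n\}$.
- **Step 2.** Draw $\lceil e^{2T}\rceil$ independent points from the density proportional to $b\mapsto M(Y-Xb)$. Form all averages of $k$ of them and project each onto $\mathcal B$. These are the candidates.
- **Step 3.** Split the remaining rows into $\lceil24kT\rceil$ equal blocks, discarding any remainder. For each candidate $b$, let $\widehat\mu(b)$ be the median of the block means of $(Y_i-x_i^\top\widetilde\beta)\,x_i^\top(b-\widetilde\beta)$.
- **Step 4.** Output a candidate $\widehat\beta$ minimizing $\|b-\widetilde\beta\|^2-2\widehat\mu(b)$.

**Theorem 2.** *Let $q>2$ and $n^\gamma\log^7n\le p\le n/\log^2n$. For every $f$ satisfying Condition 1, the estimator above satisfies*
$$
r_n(\widehat\beta,f)/R_n(f)\to1,
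$$
*uniformly over the designs satisfying Condition 2.*

Theorems 1 and 2 concern the same classes of densities and designs. For $q>2$ they locate the critical dimension at $n^\gamma$, up to a logarithmic factor. For example, $\gamma=6/7$ when $q=4$, and $\gamma$ decreases to $2/3$ as $q\to\infty$.

**Remark 3.** The estimator uses $q$ and the normalization $Exx^\top=I_p$, but neither $f$ nor the law of $s$. Averaging over its random draws gives a nonrandomized estimator with no larger risk. It is not computationally practical. We do not treat bounded $p$ with a design law that changes with $n$, or $p>n/\log^2n$ when $q>2$.

## Appendix

We prepare eight lemmas and then prove the theorems. We write $\mathsf H$ for differential entropy and $\mathsf I$ for mutual information. The constant $C$ is absolute. The constant $C_f$ may depend on $f$ and other fixed parameters, but not on $n$. "With high probability" means with probability tending to one. Standard concentration inequalities are used as in Boucheron, Lugosi and Massart (2013).

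**Lemma 1.** *Suppose that $X$, $Y=X\beta+\varepsilon$ and an auxiliary variable $\mathcal T$ are observed, and that the law of $(X,\mathcal T,\varepsilon)$ is known and free of $\beta$. Assume that $X$ has rank $p$, that $\varepsilon$ has conditional density $M$ given $(X,\mathcal T)$, and that the least squares error has a finite second moment.*

*Let $\Pi_M$ have density proportional to $b\mapsto M(Y-Xb)$. Draw $\beta+\theta$ from $\Pi_M$, and put $\varepsilon'=\varepsilon-X\theta$.*

*(a) The vectors $\varepsilon$ and $\varepsilon'$ are conditionally i.i.d. given $X$, $\mathcal T$ and the least squares residuals.*

*(b) The mean of $\Pi_M$ is minimax under squared error, with constant risk $\frac12E\|\theta\|^2$.*

*Proof.* The residuals specify the affine space $\varepsilon+\operatorname{col}(X)$. On this space the conditional density of $\varepsilon$ is proportional to $M$, which gives (a).

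If $\xi,\xi'$ are the least squares errors for $\varepsilon,\varepsilon'$, then $\theta=\xi-\xi'$. The error of the mean of $\Pi_M$ is therefore $\xi$ minus its conditional expectation, and its risk is $\frac12E\|\theta\|^2$. This is Pitman's best translation-equivariant estimator. It is minimax by the Hunt–Stein theorem for translations (Girshick and Savage, 1951; Kiefer, 1957). ∎

In particular, revealing the scales $s_i$ does not change $R_n(f)$. We may therefore let estimators that know $f$ use them.

**Lemma 2.** *Let $p\to\infty$.*

*(a) If $x=sG$, $Es^2=1$ and $1/p\le s^2\le\kappa n/p$ with $\kappa\le1/2$, then, uniformly over such designs,*
$$
E\Big\{\frac np\operatorname{tr}(X^\top X)^{-1}\Big\}^2\le(1-\kappa)^{-2}+o(1).
$$

*(b) Under Condition 2, let $\xi$ be the least squares error from a fixed set of at least $n/4$ rows. Suppose that $\varepsilon_i=\varepsilon_i^{(1)}+\varepsilon_i^{(2)}$, where the pairs are i.i.d., centered and independent of the design. For large $p$ and every event $A$,*
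$$
\frac npE[\|\xi\|^2;A]\le C\big\{E|\varepsilon^{(1)}|^4P(A)\big\}^{1/2}+CE|\varepsilon^{(2)}|^2 .
$$

*Proof.* (a) By Jensen's inequality and symmetry, it suffices to bound $n^2E\{(X^\top X)^{-1}_{11}\}^2$. Put $\mu=\kappa n/p$. Given the scales and the other columns, $1/(X^\top X)^{-1}_{11}$ is a quadratic form $Z^\top HZ$ in a standard normal vector, with
$$
0\preceq H\preceq\mu I,\qquad \operatorname{tr}H\ge\sum_is_i^2-\kappa n .
$$
Concavity of the logarithm gives $Ee^{-uZ^\top HZ}\le(1+2u\mu)^{-\operatorname{tr}H/(2\mu)}$. Integrating against $u\,du$ gives
$$
E(Z^\top HZ)^{-2}\le(\operatorname{tr}H-4\mu)^{-2}
$$
when $\operatorname{tr}H>4\mu$. This proves the bound on the event $\sum s_i^2\ge(1-p^{-1/4})n$.

The complement has probability at most $e^{-\sqrt p}$ by Chernoff's inequality. On it we use that $X^\top X$ dominates $1/p$ times a standard Wishart matrix independent of the scales. Its contribution is $O(p^2e^{-\sqrt p})$.

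(b) For centered i.i.d. errors and $H\succeq0$, we have $E(\varepsilon^\top H\varepsilon)^2\le3E\varepsilon_1^4(\operatorname{tr}H)^2$. Split $\xi$ according to the two parts of the errors. Apply (a) with $\kappa=1/2$ to the subsample, and use Cauchy–Schwarz for the first part. ∎

### The construction for Theorem 1

Fix $0<\eta<1/4$ and put
$$
a=\eta^2/40,\qquad\alpha_0=1/a,\qquad\alpha_1=\omega^{5/4},\qquad t_1=\omega^{-3/2}.
$$
The frequency $\omega$ in (2.1) is sufficiently large, depending only on $\eta$.

A *base density* is a symmetric mixture $f$ of $f_0$ and finitely many normal densities such that
$$
\int z^2f\le2,\qquad\mathrm{KL}(f\|f_0)\le a/(4\alpha_1).
$$
Sums of log-convex functions are log-convex, so $\log f(z)+C_fz^2$ is convex. With $\psi=f'/f$, this gives
$$
\log f(z)-\log f(z-u)\le u\psi(z)+C_fu^2.\tag{A.1}
$$

In Lemmas 3–6, a base density $f$ and a number $0<w<1$ are fixed. By the assumptions on $p$, we can choose $\Delta=\Delta_n$ with $\sqrt p=o(\Delta)$ and $\Delta=o(\min\{p,n^{\gamma/2}\})$. Set
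$$
\vartheta=\frac\Delta n,\quad h=\sqrt{\frac\vartheta w},\quad J=\Big\lfloor \frac{h^{-1-2/q}}{100}\Big\rfloor,\quad L=100Jh,\quad\tau=\frac h{\sqrt{t_1}} .
$$
Then
$$
\Delta/J\to0,\qquad n\tau^2=O(\Delta)=o(p),\qquad\vartheta L^q\le w,\qquad L\ge n^{1/(3q)}\ \text{for large }n.\tag{A.2}
$$

Divide $[L,2L]$ into $J$ cells of length $100h$, and let $c=(c_1,\dots,c_J)$ have one point in each cell. Let $g_c$ be the density of $e(c_j+hZ)$. Here the sign $e$ and the index $j$ are uniform, $Z$ is standard normal, and the three are independent. The perturbed error density is
$$
f_c=(1-\vartheta)f+\vartheta g_c .
$$

For a smooth integrable $\phi$, comparison with cell averages gives
$$
\sum_j|\phi(c_j)|\le\frac{\|\phi\|_1}{100h}+\|\phi'\|_1.\tag{A.3}
$$
For a normal density with standard deviation $\varsigma$, the right side is at most $1/(100h)+1/\varsigma$.

Given $\alpha\in[\alpha_0,\alpha_1]$, let $x=G$ with probability $\alpha p/n$, and $x=\tau G$ otherwise. Call these rows *large* and *small*. Their mean squared scale $\bar s^2$ satisfies $\alpha\le n\bar s^2/p\le\alpha+o(1)$. For large $n$, the rescaled predictor $x/\bar s$ satisfies Condition 2, with $s^2\le an/p$. We work before rescaling, where the normalized loss is
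$$
\{\alpha+o(1)\}\,\|\widehat\beta-\beta\|^2.\tag{A.4}
$$

Call a row *hidden* if its error comes from $g_c$, and *ordinary* otherwise. Let $\mathcal T$ record the size and type of every row, and let $m$ count the ordinary large rows. With high probability, $m=\alpha p+o(p)$, there are at most $2\Delta$ hidden rows, and at least $\Delta/2$ hidden rows are small. Call such $\mathcal T$ *typical*. Lemmas 3 and 4 are conditional on a typical $\mathcal T$, and hold uniformly in it and in $\alpha$.

Give the $c_j$ independent uniform distributions on their cells. Let $\xi$ be the least squares error from the $m$ ordinary large rows, and put $\widehat\varepsilon_i=\varepsilon_i-x_i^\top\xi$ for every row. Let $\mathcal D_0$, $\mathcal D_1$ and $\mathcal D_2$ consist of the pairs $(x_i,\widehat\varepsilon_i)$ for the ordinary large rows, all ordinary rows, and all rows, respectively.

Under $P_j$, let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal D_j$, and put $\theta=\xi-\xi'$. This is the $\theta$ of Lemma 1 for the corresponding rows. The inverse Wishart mean gives, for large $n$,
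$$
E_j\|\theta\|^2\le2E\|\xi\|^2\le\frac{4p}{m-p-1}\le\frac5\alpha.\tag{A.5}
$$

For $j=0,1$, the Kullback–Leibler divergence between the laws of $(\mathcal D_j,\xi,\xi')$ under $P_2$ and $P_j$ is $\mathsf I(\xi;\xi'\mid\mathcal D_j)$, computed under $P_2$. By data processing, every event $A$ determined by these variables satisfies
$$
P_2(A)\log\frac1{P_j(A)}\le\mathsf I(\xi;\mathcal D_2\mid\mathcal D_j)+1.\tag{A.6}
$$

**Lemma 3.** *We have $\mathsf I(\xi;\mathcal D_1\mid\mathcal D_0)=O(\Delta)$ and $\mathsf I(\xi;\mathcal D_2\mid\mathcal D_1)=o(\Delta)$.*

*Proof.* Compare the residual of each ordinary small row with an independent variable of density $f$. By (A.1), the first information is at most $C_fn\tau^2E\|\xi\|^2=O(\Delta)$.

Number the hidden rows $1,\dots,K$, and write their errors as $e_i\zeta_i$, with $\zeta_i=c_{j_i}+hZ_i$. Revealing the signs can only increase the information. Hence
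$$
\mathsf I(\xi;\mathcal D_2\mid\mathcal D_1)\le\sum_{i\le K}\mathsf H(e_i\widehat\varepsilon_i)-\mathsf H(\zeta_1,\dots,\zeta_K).
$$

The variable $e_i\widehat\varepsilon_i$ is the sum of a uniform variable on $[L,2L]$ and an independent $W$ with $EW^2\le2$. Its expected distance from that interval is at most $EW^2/L$. Comparison with the density $e^{-\operatorname{dist}(y,[L,2L])}/(L+2)$ gives
$$
\mathsf H(e_i\widehat\varepsilon_i)\le\log L+4/L.
$$

For the joint entropy, condition $\zeta_i$ on $(j_l,c_{j_l},Z_l)_{l<i}$. Its density is $d=d_{\rm new}+d_{\rm old}$, according to whether its cell was visited before. We have $d_{\rm new}\le1/L$ and $\int d_{\rm old}\le K/J$. Also $d_{\rm old}\le101/L$ by (A.3). Thus
$$
\int d\log(Ld)\le\int d\log(1+Ld_{\rm old})\le L\int d\,d_{\rm old}\le102K/J .
$$
The chain rule now gives $\mathsf H(\zeta_1,\dots,\zeta_K)\ge K(\log L-102K/J)$. The information is at most $K(4/L+102K/J)=o(\Delta)$. ∎

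**Lemma 4.** *The following hold as $n\to\infty$.*

*(a) $P_2\{t_1<\|\theta\|^2\le2(1-\eta)p/m\}\to0$.*

*(b) If $\alpha=\alpha_0$, then $P_2(\|\theta\|^2\le t_1)\to0$.*

*(c) If $\alpha=\alpha_1$, then $P_2(\|\theta\|^2\le t_1)\ge1/2$ eventually.*

*Proof.* Here $X$, $\varepsilon$ and $\varepsilon'=\varepsilon-X\theta$ refer to the $m$ ordinary large rows. Let $Q$ be their residual projection. Let $f_Q$ and $\varphi_Q$ be the conditional densities of $Q\varepsilon$ given $X$ under errors from $f$ and from $\varphi$.

Let $\mathcal G$ be the event that
$$
\sum_i\log\frac f{f_0}(\varepsilon_i)\le ap,\qquad\sum_i\log\frac f{f_0}(\varepsilon'_i)\le ap,\qquad\frac{\varphi_Q}{f_Q}(Q\varepsilon)\le e^{ap},\qquad\det X^\top X\le e^{ap}m^p .
$$
Both $(X,\varepsilon)$ and $(X,\varepsilon')$ have the original sampling law. The law of large numbers handles the first two inequalities. Markov's inequality handles the last two, since $E\det X^\top X\le m^p$. Hence $P_2(\mathcal G)\to1$.

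Let $P_\varphi$ be the analogue of $P_0$ for standard normal errors, and put $\lambda(z)=1+\frac12\cos\omega z$. Since $f_0\le\lambda\varphi$, on $\mathcal G$ we have
$$
\frac{dP_0}{dP_\varphi}=\frac{\varphi_Q}{f_Q}(Q\varepsilon)\prod_i\frac f\varphi(\varepsilon_i)\frac f\varphi(\varepsilon_i')\le e^{3ap}\prod_i\lambda(\varepsilon_i)\lambda(\varepsilon_i').
$$

Under $P_\varphi$ and given $X$, we have $\theta\sim N(0,2(X^\top X)^{-1})$. The midpoint $u=(\varepsilon+\varepsilon')/2$ is independent of $\theta$, with law $N(0,I/2+Q/2)$. Writing $v=X\theta$,
$$
\lambda(\varepsilon_i)\lambda(\varepsilon_i')=1+\cos(\omega u_i)\cos(\omega v_i/2)+\tfrac18\cos2\omega u_i+\tfrac18\cos\omega v_i .
$$
Averaging over the $N(0,I/2)$ component of $u$ bounds the product by
$$
\prod_i\big(1+\tfrac18\cos\omega v_i+2e^{-\omega^2/4}\big).
$$
Insert the density of $\theta$ given $X$, use the determinant bound, and integrate over $X$. For every Borel set $A$,
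$$
P_0(\theta\in A,\ \mathcal G)\le e^{7ap/2}\Big(\frac m{4\pi}\Big)^{p/2}\int_A\Phi(\|b\|^2)^m\,db,\tag{A.7}
$$
where
$$
\Phi(t)=(1+t/2)^{-1/2}\Big\{1+\tfrac18e^{-\omega^2t/(2+t)}+2e^{-\omega^2/4}\Big\}.
$$

(a) For $t_1<t\le2p/m$, the expression in braces is at most $1+e^{-\sqrt\omega/3}$. Its $m$th power is at most $e^{ap}$, because $m\le2\alpha_1p$ and $\omega$ is large. Also
$$
(1+t/2)^{-m/2}\le e^{-mt/4+mt^2/16}\le e^{-mt/4+ap/2}.
$$
For the set in (a), the right side of (A.7) is therefore at most
$$
e^{5ap}P\{\chi_p^2\le(1-\eta)p\}\le e^{5ap-\eta^2p/4}=e^{-5ap}.
$$
Lemma 3 gives $\mathsf I(\xi;\mathcal D_2\mid\mathcal D_0)=o(p)$. Now (A.6) proves (a).

(b) We have $\Phi\le2$, and the ball $\|b\|^2\le t_1$ has volume at most $(2\pi et_1/p)^{p/2}$. The right side of (A.7) is thus at most
$$
e^{7ap/2}\,4^{\alpha_0p}(e\alpha_0t_1)^{p/2}\le e^{-p}
$$
for large $\omega$. Apply (A.6) again.

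(c) Put $S(b)=m^{-1}\sum_i\cos\omega(\varepsilon_i-x_i^\top b)$. The mean of $\cos\omega\varepsilon$ under $f_0$ tends to $1/4$ as $\omega\to\infty$. By Pinsker's inequality it is at least $1/5$ under $f$. Since $\varepsilon'$ is an i.i.d. sample from $f$, we have $S(\theta)\ge1/6$ with high probability.

For fixed $b$ with $\|b\|^2>t_1$, however, $|ES(b)|\le e^{-\sqrt\omega/2}$. Symmetrization and contraction give
$$
E\sup_{\|b\|^2\le1/\omega}|S(b)-ES(b)|\le C\sqrt{\omega p/m}+m^{-1/2}\le C\omega^{-1/8}+o(1).
$$
By (A.5), $P_2(\|\theta\|^2>1/\omega)\le5\omega^{-1/4}$. Together these facts prove (c) for large $\omega$. ∎

We now stop conditioning on $\mathcal T$. For a set $B\subset\mathbb R^p$, define
$$
F(B)=\log\int_B\prod_{i\text{ ordinary}}\frac{f(\varepsilon_i-x_i^\top b)}{f(\varepsilon_i)}\,db .
$$

**Lemma 5.** *If $B$ is a ball contained in the unit ball, then $\operatorname{Var}F(B)\le C_fp$.*

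*Proof.* The quantity $F(B)$ is a function of $n$ independent rows, with each hidden row contributing the factor one. Adding an ordinary row changes it by $\log\langle\ell\rangle$, where
$$
\ell(b)=f(\varepsilon_i-x_i^\top b)/f(\varepsilon_i).
$$
Here $\langle\cdot\rangle$ denotes an average over $B$ that does not depend on this row. Condition on that average and on the row's scale $s_i\le1$.

For the positive part, $\log y\le2(\sqrt y-1)$ and convexity of $(\sqrt y-1)^2$ give
$$
E(\log\langle\ell\rangle)_+^2\le4\big\langle E(\sqrt\ell-1)^2\big\rangle\le I(f)s_i^2 .
$$
For the negative part, Jensen's inequality and (A.1) give
$$
(\log\langle\ell\rangle)_-\le\big\langle|x_i^\top b|\,|\psi(\varepsilon_i)|+C_f|x_i^\top b|^2\big\rangle,
$$
whose second moment is at most $C_fs_i^2$. The Efron–Stein inequality now gives $\operatorname{Var}F(B)\le C_f(\alpha p+n\tau^2)\le C_fp$. ∎

**Lemma 6.** *For all large $n$, there is an $\alpha\in[\alpha_0,\alpha_1]$ whose rescaled design has the following properties.*

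*(a) Every estimator satisfies $\sup_cr_n(\widehat\beta,f_c)>1-2\eta$.*

*(b) For every $c$, there is a randomized translation-equivariant estimator $b_c$ such that, under $f_c$,*
$$
P\{(n/p)\|b_c-\beta\|^2>\eta\}\le\eta^2.
$$

*Proof.* The unconditional probability $P_2(\|\theta\|^2\le t_1)$ is a polynomial in $\alpha$, since $\alpha$ enters only through the law of $\mathcal T$. By Lemma 4(b) and (c), we can choose $\alpha$ so that
$$
P_2(\|\theta\|^2\le t_1)=\eta.\tag{A.8}
$$

(a) By Lemma 4(a) and (A.8),
$$
\frac\alpha2E_2\|\theta\|^2\ge(1-\eta)^2-o(1).
$$
Apply Lemma 1 to the error law averaged over $c$, with $\mathcal T$ revealed. The maximum risk under this mixture is at most the supremum over $c$ of the maximum risks. Together with (A.4), this proves (a).

(b) We first bound the length of the list needed. Put $B_1=\{\|b\|^2\le t_1\}$ and $B_2=\{\|b\|\le1\}$, and let
$$
\Lambda=F(\mathbb R^p)-F(B_1),\qquad\Lambda'=F(B_2)-F(B_1)\le\Lambda .
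$$
Let $\Pi$ be the law in Lemma 1 based on the ordinary rows. Then $e^{-\Lambda}=\Pi(\beta+B_1)$, and the law of $\Lambda$ does not depend on $c$.

The event $\{\theta\in B_1,\ \Lambda\ge\Delta/200\}$ has $P_1$-probability at most $e^{-\Delta/200}$. By (A.6) and Lemma 3, its $P_2$-probability tends to zero. Hence (A.8) gives $P(\Lambda'<\Delta/200)\ge\eta/2$ for large $n$.

By Lemma 5, the standard deviation of $\Lambda'$ is $o(\Delta)$. It follows that $\Lambda'\le\Delta/100$ with high probability. By (A.5) and Markov's inequality, $\Lambda-\Lambda'>\log2$ has probability at most $10/\alpha_0+o(1)$. Thus
$$
P(\Lambda>\Delta/64)\le\eta^2/4+o(1).\tag{A.9}
$$

We next recover the hidden rows from the data. Let $\widehat\beta_{(i)}$ be least squares from all large rows other than row $i$. Write $m'$ for the number of large rows, so that $m'=\alpha p+o(p)$ with high probability.

An $l\times p$ standard Gaussian matrix has smallest singular value below $\sqrt l-\sqrt p-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). At most $m'+1$ matrices occur here. With high probability, therefore,
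$$
\max_i\|\widehat\beta_{(i)}-\beta\|^2\le\frac4{m'}\sum_{i\text{ large}}\varepsilon_i^2\le\log n .
$$
Given $\mathcal T$, the predictor $x_i$ is Gaussian and independent of $\widehat\beta_{(i)}$. Since $L\ge n^{1/(3q)}$, union bounds show that, with high probability:

- all $|x_i^\top(\widehat\beta_{(i)}-\beta)|$ are below $L/4$;
- all ordinary errors have absolute value below $L/4$;
- all hidden errors have absolute value above $3L/4$.

The hidden rows are then exactly those with $|Y_i-x_i^\top\widehat\beta_{(i)}|>L/2$.

Finally, draw $\lceil e^{\Delta/32}\rceil$ candidates from $\Pi$. On $\{\Lambda\le\Delta/64\}$, one of them lies in $\beta+B_1$ with high probability. Say that a hidden small row *supports* $b$ if $Y_i-x_i^\top b$ is within $3h$ of some $\pm c_j$.

If $\|b-\beta\|^2=t$, this residual is normal about the row's own center, with variance $h^2(1+t/t_1)$. For $t\le t_1$, the probability of support exceeds $0.9$. For $t>10^4t_1$, (A.3) bounds it by
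$$
12h\Big(\frac1{100h}+\frac1{100h}\Big)=0.24.
$$

Let $b_c$ be the first candidate supported by at least half of the hidden small rows, or least squares if there is none. Given $\mathcal T$, these rows are independent of the candidates. By Hoeffding's inequality, each candidate in either of the two ranges of $t$ is misclassified with probability at most $e^{-\Delta/16}$.

A union bound and (A.9) give $\|b_c-\beta\|^2\le10^4t_1$ with probability at least $1-\eta^2$ for large $n$, uniformly in $c$. By (A.4), the normalized loss is then at most $2\cdot10^4\omega^{-1/4}\le\eta$. Generating the draws as offsets from least squares makes the whole procedure equivariant. ∎

### Preparations for Theorem 2

Assume the conditions of Theorem 2. All bounds below are uniform in $\beta$ and the design.

Let $\mathcal B$ be a ball of squared radius $kp/n$ about a least squares estimator from at least $n/4$ rows. If an estimator $b$ takes values in $\mathcal B$, and $A\subset\{\beta\in\mathcal B\}$ has probability $o(1/k)$, then
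$$
\frac npE\big[\|b-\beta\|^2;\ A\cup\{\beta\notin\mathcal B\}\big]\to0.\tag{A.10}
$$
Indeed, the normalized loss on $A$ is at most $4k$. The event $\beta\notin\mathcal B$ has probability $O(1/k)$, and on it $\|b-\beta\|$ is at most twice the least squares error. Apply Lemma 2(b), taking $\varepsilon^{(1)}$ to be a centered truncation of $\varepsilon$ at an arbitrarily high fixed level.

**Lemma 7.** *Let $R_n'(f)$ be the minimax risk from $n'$ rows under the loss $(n/p)\|\cdot\|^2$. Then $R_n'(f)\le R_n(f)+o(1)$.*

*Proof.* We may use $f$, the design law and the scales. Let $\check\beta$ be least squares from the first $\lfloor n/2\rfloor$ rows, and let $\mathcal B$ be the corresponding ball. Condition on these rows, and suppose that $\beta\in\mathcal B$. Put
$$
u=2s\sqrt{kp\log n/n},\qquad \underline f_u(z)=\inf_{|v|\le u}f(z+v).
$$

Let $P$ be the law of a row $(s,x,Y)$. Let $\widehat P$ be the probability law proportional to
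$$
P(ds,dx)\,\underline f_u(y-x^\top\check\beta)\,dy.
$$
It can be simulated without knowing $\beta$.

The event $|x^\top(\check\beta-\beta)|>u$ has $P$-probability at most $2n^{-2}$. Restrict the unnormalized measure above to its complement, and let $\ell$ be the density of this restriction relative to $P$. On that complement,
$$
\underline f_{2u}(\varepsilon)/f(\varepsilon)\le\ell\le1.
$$
Moreover,
$$
\int\frac{(f-\underline f_{2u})^2}f\le4\int\Big(\int_{z-2u}^{z+2u}|(\sqrt f)'|\Big)^2dz\le16u^2I(f).
$$
Hence $E(1-\ell)^2\le C_fkp\log n/n$, which tends to zero because $p\le n/\log^2n$.

Thus $E\ell\to1$. The law $\widehat P$ is within total variation $O(n^{-2})$ of $P^*=\ell P/E\ell$, and
$$
\chi^2(P^*\|P)\le C_fkp\log n/n .
$$

Complete the first half to a sample of size $n$ as follows. At each step, independently, draw from $\widehat P$ with probability $4\delta$, and otherwise take the next unused real row. Except with probability $O(n^{-1/2})$, this uses at most $n'$ real rows in total.

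With an unlimited supply of real rows, the added rows are conditionally i.i.d. with law $(1-4\delta)P+4\delta\widehat P$. Since
$$
n(4\delta)^2\chi^2(P^*\|P)\le C_fk/\log n,
$$
the completed sample can be coupled with a genuine one, with failure probability $O(\sqrt{k/\log n})=o(1/k)$.

Apply Pitman's estimator for $n$ rows to the completed sample, and project the result onto $\mathcal B$. Output $\check\beta$ if the real rows run out. Projection cannot increase the loss when $\beta\in\mathcal B$. By (A.10), this estimator has risk at most $R_n(f)+o(1)$. ∎

**Lemma 8.** *The mixture $M$ of Section 3 satisfies $\mathrm{KL}(f^{\otimes n'}\|M)\le C_fJ_n\log n$.*

*Proof.* Let $h_n=2L_n/J_n$, and let $\bar f$ be the average of $f$ on a cell $D$. The oscillation of $\sqrt f$ on $D$ has square at most $h_n\int_D\{(\sqrt f)'\}^2$. Therefore
$$
\int_Df\log\frac f{\bar f}\le\int_D\frac{(f-\bar f)^2}{\bar f}\le4h_n^2\int_D\{(\sqrt f)'\}^2 .
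$$
Cells of zero mass contribute nothing. The sum over cells is at most $h_n^2I(f)$.

Let $\pi_j$ be the $f$-probability of the support of $d_j$, and choose $m_j=\lfloor n\pi_j\rfloor+1$ in (3.1). Then $\sum m_j\le n+J_n+1$. Finite Fisher information implies that $f$ is bounded. For the resulting $g$,
$$
\mathrm{KL}(f\|g)\le\frac{J_n+1}n+h_n^2I(f)+E\big[\log_+(2n\|f\|_\infty\varepsilon^2);\ |\varepsilon|>L_n\big].
$$
The last term is at most $C_fL_n^{-q}\log n$. Both $nh_n^2$ and $nL_n^{-q}$ are $O(J_n)$. Since $M\ge(n+1)^{-J_n-1}g^{\otimes n'}$, the result follows. ∎

### Proof of Theorem 1

It suffices to prove the bounds with $C\eta$ in place of $\eta$, for $0<\eta<1/4$.

In the construction, $I(g_c)\le h^{-2}$, and the second and $q$th absolute moments of $g_c$ are at most $C_qL^q$. By (A.3), $\|g_c^{(j)}\|_\infty\le C/(Lh^j)$ for $j=0,1,2$. Since $f_0\ge\varphi/3$, we also have $\mathrm{KL}(g_c\|f_0)\le CL^2$. Consequently,
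$$
\vartheta\Big\{I(g_c)+\int(z^2+|z|^q)g_c+\mathrm{KL}(g_c\|f_0)+\max_{j\le2}\|g_c^{(j)}\|_\infty\Big\}\le C_qw.\tag{A.11}
$$
Choose $w_l\in(0,1)$ with $C_q\sum_lw_l\le\min\{\eta,a/(4\alpha_1)\}$.

Start from $f^{(0)}=f_0$, whose variance is at most one, and $n_0=1$. Given the base density $f^{(l-1)}$, apply Lemma 6 with $w=w_l$. Take $n_l>n_{l-1}$ so large that the lemma applies and
$$
n_{l-1}\vartheta_l\le2^{-l}\eta^2.
$$
Use the design supplied by the lemma. Choose $c$ for which the given estimator has maximum risk above $1-2\eta$, and set $f^{(l)}=f_c$. By (A.11) and convexity of the Kullback–Leibler divergence, $f^{(l)}$ is again a base density.

The limit $f$ is a countable mixture of $f_0$ and the chosen densities $g_c$, with positive weight on $f_0$. By (A.11) and convexity of Fisher information, it satisfies Condition 1 and has the stated smoothness. Its variance is at most $1+\eta$. Lemma 2(a), with $\kappa=a$, gives
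$$
r_{n_l}(\widehat\beta_{\rm LS},f)\le1+C\eta
$$
for large $l$.

Fix such an $l$ and write $n=n_l$. Since $n\sum_{j>l}\vartheta_j\le\eta^2$,
$$
f^{\otimes n}\ge(1-\eta^2)\,(f^{(l)})^{\otimes n}.
$$
Hence $r_n(\widehat\beta,f)\ge(1-\eta^2)(1-2\eta)$. Also, under $f$, the estimator $b_c$ of Lemma 6 has normalized loss above $\eta$ with probability at most $2\eta^2$.

Apply Lemma 1 with the density $f$. By equivariance, $\theta$ is the difference between the errors of $b_c$ at $\varepsilon$ and at $\varepsilon'$, using the same randomization. Thus $(n/p)\|\theta\|^2\le4\eta$ outside an event of probability at most $4\eta^2$.

On that event, write $\theta$ as the difference of the two least squares errors and apply Lemma 2(b) to each. Take $\varepsilon^{(1)}$ to be the error when it comes from $f_0$, and zero otherwise. Then $E|\varepsilon^{(1)}|^4\le C$ and $E|\varepsilon^{(2)}|^2\le\eta$. It follows that
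$$
R_n(f)=\frac n{2p}E\|\theta\|^2\le C\eta .\qquad∎
$$

### Proof of Theorem 2

We first show that the candidates include one almost as good as Pitman's estimator. Let $\Pi_f$ and $\Pi_M$ be the laws of Lemma 1 for the first $n'$ rows, with error densities $f^{\otimes n'}$ and $M$. They are the images of the two conditional error laws given the residuals. The chain rule and Lemma 8 give
$$
E\,\mathrm{KL}(\Pi_f\|\Pi_M)\le C_fJ_n\log n.
$$
Put $\ell=d\Pi_f/d\Pi_M$ and $\rho=\Pi_f(\ell>e^T)$. Since $\int(\log\ell)_+\,d\Pi_f\le\mathrm{KL}(\Pi_f\|\Pi_M)+1$, we have $E\rho=O(1/\log n)$.

For the analysis only, accept each draw in Step 2 with probability $\min(1,\ell e^{-T})$. The overall acceptance probability is at least $(1-\rho)e^{-T}$. The law of an accepted draw is within total variation $\rho$ of $\Pi_f$.

We can therefore couple the list with $k$ independent draws from $\Pi_f$ so that it contains all of them, except with probability
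$$
(k+2)E\rho+O(e^{-T})=o(1/k).
$$
Let $b^*$ be the average of these $k$ draws. Lemmas 1 and 7 give
$$
\frac npE\|b^*-\beta\|^2=\Big(1+\frac1k\Big)R_n'(f)\le R_n(f)+o(1).\tag{A.12}
$$
Here we used that $R_n(f)$ is bounded, by Lemma 2.

It remains to analyze the selection. Condition on the first $n'$ rows and the list, and suppose that $\beta\in\mathcal B$. For a candidate $b$, each summand in Step 3 has mean
$$
\mu(b)=(\beta-\widetilde\beta)^\top(b-\widetilde\beta).
$$
Since $Es^4\le n/(8p)$, its second moment is at most
$$
\big\{E\varepsilon^2+3Es^4\|\beta-\widetilde\beta\|^2\big\}\|b-\widetilde\beta\|^2\le C_fk^2p/n .
$$

For i.i.d. variables of variance at most $v$, the median of $B$ means of blocks of size $l$ errs by more than $2\sqrt{v/l}$ with probability at most $e^{-B/8}$ (Lugosi and Mendelson, 2019). There are at most $\lceil e^{2T}\rceil^k$ candidates. Except with probability $2^ke^{-kT}$, therefore,
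$$
\frac np\max_b|\widehat\mu(b)-\mu(b)|\le C_fk\sqrt{\frac{kT}{\delta p}}\le\frac{C_fk^{3/2}}{\log^{1/4}n}\to0,
$$
where we used $p\ge n^\gamma\log^7n$.

The function $\|b-\widetilde\beta\|^2-2\mu(b)$ differs from $\|b-\beta\|^2$ by a constant. Projecting $b^*$ onto $\mathcal B$ does not increase its distance from $\beta$. Hence, on $\{\beta\in\mathcal B\}$ and outside an event of probability $o(1/k)$,
$$
\frac np\|\widehat\beta-\beta\|^2\le\frac np\|b^*-\beta\|^2+o(1).
$$
Now (A.10) and (A.12) give $r_n(\widehat\beta,f)\le R_n(f)+o(1)$. Since $r_n(\widehat\beta,f)\ge R_n(f)\ge1/I(f)$, the ratio tends to one. ∎
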